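\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tA}{\widetilde A}
\newcommand{\tb}{\widetilde b}
\newcommand{\ta}{\widetilde a}
\newcommand{\tR}{\widetilde R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Do the Kaczmarz Iterates Fill Their Hyperplanes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an inconsistent linear system, the randomized Kaczmarz (RK) iterates do not converge. They spread over the hyperplanes of the system according to a limit law. We ask whether this law has a density on the hyperplanes or is carried by a set of zero area. The answer depends on two explicit numbers: the entropy $h$ of the row sampling, and the mean $\chi$ of $-\log|\cos|$ of the angle between two sampled rows. If $\chi>h$, the law is singular for every right-hand side. If $\chi<h-\ell$, where $\ell$ is an explicit loss, it has a density for almost every right-hand side. For an $m\times n$ matrix perturbed by Gaussian noise, with high probability $\ell\to0$ as $m\to\infty$, provided that the rows have comparable lengths, $n$ and the scaled condition number stay bounded, and the relative noise level is at least a negative power of $m$. For these tall systems the threshold is therefore asymptotically sharp, and for almost every right-hand side the Hausdorff dimension of the law is its Lyapunov dimension up to a vanishing error. As applications, we treat Gaussian matrices with $m\ge Cn^{3/2}\log n$ and compute the critical noise level for repeated measurements.
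\end{abstract}

\noindent\textbf{AMS subject classes.} 65F10, 68W20, 60J05, 28A80

\section{Introduction}

Linear systems with many more equations than unknowns arise whenever a signal is measured redundantly. The Kaczmarz method \cite{K} suits them because it reads one equation at a time. Measurements are inexact, so in place of a consistent system $Ax=b$ one is given
\begin{equation}\label{sys}
\tA x\approx\tb,\qquad \tA=A+E\in\R^{m\times n},\quad \tb=b+\epsilon\in\R^m .
\end{equation}
Let $\ta_i^\top$ be the rows of $\tA$. The randomized Kaczmarz (RK) algorithm of Strohmer and Vershynin \cite{SV} draws independent indices $i(k)$ with probabilities $p_i=\|\ta_i\|^2/\|\tA\|_F^2$ and projects onto the hyperplanes $H_i=\{x:\ta_i^\top x=\tb_i\}$:
\begin{equation}\label{rk}
x_{k+1}=x_k-\frac{\ta_{i(k)}^\top x_k-\tb_{i(k)}}{\|\ta_{i(k)}\|^2}\,\ta_{i(k)} .
\end{equation}

When \eqref{sys} is inconsistent, the iterates keep moving forever. Needell \cite{N} and Zouzias and Freris \cite{ZF} bounded their mean squared error for $E=0$, and Bergou et al.\ \cite{B1} allowed $E\ne0$. In \cite{B2}, the same authors asked where the iterates go. For full column rank, their estimate reads as follows.

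\begin{theorem}[\cite{B2}, Section 2]\label{thm:ball}
Let $\widetilde\sigma_{\min}>0$ be the smallest singular value of $\tA$, and let $\tR=\|\tA\|_F^2/\widetilde\sigma_{\min}^2$. For all $x_0,x_*\in\R^n$,
\[
\E\|x_k-x_*\|^2\le\Big(1-\frac1{\tR}\Big)^k\|x_0-x_*\|^2+\frac{\|\tA x_*-\tb\|^2}{\widetilde\sigma_{\min}^2}.
\]
\end{theorem}

The limiting mean squared error is also known exactly \cite{WAL}. These results give the size of the cloud of iterates, but not its nature. The theory of iterated random maps \cite{DF,El,HLS} shows that the cloud is described by a \emph{limit law} $\pi$, which is carried by $H_1\cup\dots\cup H_m$. Do the iterates fill regions of these hyperplanes with a density, or do they collect on a fractal of zero area?

Fractal geometry suggests an answer. The following theorem builds on work of Falconer \cite{F} and Solomyak \cite{So}.

\begin{theorem}[\cite{JPS}]\label{thm:jps}
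Let $T_1,\dots,T_m$ be invertible $d\times d$ matrices with $\|T_i\|<1/2$, sampled with probabilities $p_i$. For almost every $(t_1,\dots,t_m)\in\R^{md}$, the stationary law of the maps $x\mapsto T_ix+t_i$ has Hausdorff dimension equal to the minimum of $d$ and its Lyapunov dimension. It has a density if $-\sum_i p_i\log p_i>-\sum_i p_i\log|\det T_i|$.
\end{theorem}

Theorem~\ref{thm:jps} does not apply to RK. A projection has norm one and is not invertible, and it has a single translation parameter $\tb_i$ in place of a free vector. The transversality estimate behind the theorem is therefore unavailable. The deeper dimension theorems on the line \cite{Ho,OA}, in the plane \cite{HR} and in space \cite{Ra} concern invertible strict contractions, and they do not give densities. Feng's theory \cite{Fe} admits singular maps that contract on average and proves exact dimensionality. We know of no result that gives a density, or evaluates the dimension, for the limit law of \eqref{rk} in general dimension.

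We address both questions through the two numbers
\begin{equation}\label{hchi}
h=-\sum_i p_i\log p_i,\qquad
\chi=-\sum_{i,j}p_ip_j\log\frac{|\ta_i^\top\ta_j|}{\|\ta_i\|\,\|\ta_j\|}\in[0,\infty].
\end{equation}
There are about $e^{kh}$ typical sequences of $k$ rows, and each shrinks area by a factor of about $e^{-k\chi}$. The difficulty is to show that the resulting pieces do not pile up on one another. We do so by recovering the sequence of rows from the way an iterate depends on $\tb$. Our contributions are the following; see also Table~\ref{tab}.

\medskip\noindent(\emph{i}) \textbf{A criterion for a density.} The law is singular if $\chi>h$ (Section~\ref{sec:law}). In the other direction, a bound on the cost $\ell$ of decoding the rows gives, for almost every $\tb$, a density when $\chi<h-\ell$ and a lower bound on the dimension (Section~\ref{sec:dec}).

\medskip\noindent(\emph{ii}) \textbf{A sharp threshold for tall noisy systems.} Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:loss}. For Gaussian $E$ and rows of comparable length, it shows that with high probability
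\[
\ell\le C(n\tR\,\Gamma)^{2/3}\,m^{-1/3}\log m ,
\]
where $\Gamma$ is logarithmic in $m$, $\tR$ and the inverse relative noise level. It also determines the dimension of $\pi$ to within $2\tR\ell$.

\medskip\noindent(\emph{iii}) \textbf{Explicit examples.} In Section~\ref{sec:ex} we show that a Gaussian matrix with $m\ge Cn^{3/2}\log n$ has a density, with high probability and for almost every $\tb$. We also find the critical level of matrix noise for repeated measurements. If each coordinate of $x$ is measured $m/n$ times, with $n$ fixed, the transition occurs asymptotically at the noise level $e^{\gamma/2}m^{-n/(n-1)}$, where $\gamma$ is Euler's constant.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Matrix & Right-hand side & Condition & Conclusion & Reference\\
\midrule
any & every & none & mean squared error bound & \cite{B2}\\
any & every & $\chi>h$ & $\pi$ is singular & Theorem~\ref{thm:upper}\\
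fixed, with spread rows & almost every & $\chi<h-\ell_0$ & $\pi$ has a density & Theorem~\ref{thm:fixed}\\
noisy, with high probability & almost every & $\chi<h-\ell$ & $\pi$ has a density & Theorem~\ref{thm:main}\\
noisy, with high probability & almost every & none & dimension within $2\tR\ell$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{\textbf{The limit law of RK for matrices of full column rank.} The losses $\ell_0$ and $\ell$ are given in \eqref{ell0} and \eqref{ell}.}\label{tab}
\end{table}

\subsection{Notations}

Throughout, $m\ge n\ge2$, and $\tA$ has full column rank and no zero row. Note that $\tR\ge n$. We put
\[
d=n-1,\qquad \theta_i=\ta_i/\|\ta_i\|,\qquad \beta_i=\tb_i/\|\ta_i\|,\qquad P_i=I-\theta_i\theta_i^\top .
\]
The projection onto $H_i$ is $\Pi_i(x)=P_ix+\beta_i\theta_i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. In particular $\|p\|^2=\sum_ip_i^2\ge1/m$, and $\|p\|^2=O(1/m)$ for rows of comparable length. The vectors $e_i$ form the standard basis of $\R^m$, and $C$ denotes absolute constants.

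``Has a density'' and ``singular'' refer to $d$-dimensional area on $\bigcup_iH_i$. We write $\underline{\dim}\,\pi$ and $\overline{\dim}\,\pi$ for the infimum of the Hausdorff dimensions of Borel sets of positive and of full $\pi$-measure, respectively.

\section{Describing the limit law}\label{sec:law}

Let $\omega=(i_0,i_1,\dots)$ be independent indices with law $p$, let $S\omega=(i_1,i_2,\dots)$, and put $Z_k=P_{i_k}\cdots P_{i_0}$. Since $\sum_ip_iP_i=I-\tA^\top\tA/\|\tA\|_F^2$, we have $\E\|Z_k\|_F^2\le ne^{-k/\tR}$. Taking square roots and summing gives
\begin{equation}\label{tail}
\E\sum_{k\ge L}\|Z_k\|\le4\sqrt n\,\tR\,e^{-L/(2\tR)}\qquad(L\ge0).
\end{equation}
Hence the series
\begin{equation}\label{X}
X(\omega)=\beta_{i_0}\theta_{i_0}+\sum_{k\ge1}\beta_{i_k}Z_{k-1}^\top\theta_{i_k}
\end{equation}
converges almost surely. It satisfies $\E\|X\|<\infty$ and $X(\omega)=\Pi_{i_0}(X(S\omega))$. We define $\pi$ as the law of $X$. The next fact is standard \cite{DF,El}.

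\begin{proposition}
For every $x_0$, almost surely, the empirical measures of the iterates \eqref{rk} converge weakly to $\pi$, and the set of their limit points is the support of $\pi$.
\end{proposition}

\begin{proof}
Extend the indices $i(k)$ to negative times and let $X_k=X(i(k-1),i(k-2),\dots)$. This sequence is stationary and ergodic, has marginal law $\pi$, and obeys \eqref{rk}. By \eqref{tail},
\[
x_k-X_k=P_{i(k-1)}\cdots P_{i(0)}(x_0-X_0)\to0\quad\text{almost surely}.
\]
Birkhoff's theorem, applied to countably many test functions and balls, gives both claims for $X_k$, and therefore for $x_k$.
\end{proof}

The map $P_j:\theta_i^\perp\to\theta_j^\perp$ has $d-1$ singular values equal to $1$ and one equal to $|\ip{\theta_i}{\theta_j}|$. So the singular values $\alpha_1(k)\ge\dots\ge\alpha_d(k)$ of $Z_k$ on $\theta_{i_0}^\perp$ are at most $1$, and
\begin{equation}\label{jac}
\alpha_d(k)\ \ge\ \alpha_1(k)\cdots\alpha_d(k)=\prod_{l=1}^k|\ip{\theta_{i_{l-1}}}{\theta_{i_l}}|.
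\end{equation}

Suppose that $\chi<\infty$, that is, no two rows are orthogonal. The Furstenberg--Kesten theorem \cite{FK}, applied to exterior powers, shows that $-k^{-1}\log\alpha_j(k)$ tends almost surely to a constant $\chi_j$. By the bound on $\E\|Z_k\|_F^2$ and by \eqref{jac},
\[
1/(2\tR)\le\chi_1\le\dots\le\chi_d,\qquad \chi_1+\dots+\chi_d=\chi .
\]
For $0<s\le d$ and $j=\lceil s\rceil$, let
\[
\Lambda(s)=\chi_1+\dots+\chi_{j-1}+(s-j+1)\chi_j,\qquad
D(u)=\sup\big(\{0\}\cup\{s\in(0,d]:\Lambda(s)\le u\}\big).
\]
The function $D$ is $2\tR$-Lipschitz, and $D(h)$ is the \emph{Lyapunov dimension}. The upper bound below is the covering argument of \cite{F,JPS}.

\begin{theorem}\label{thm:upper}
Let $\tb$ be arbitrary. If $\chi>h$, then $\pi$ is singular. If $\chi<\infty$, then $\overline{\dim}\,\pi\le D(h)$.
\end{theorem}

\begin{proof}
If two rows are orthogonal, they almost surely occur consecutively in $\omega$. Then $X$ lies in one of countably many affine subspaces of dimension at most $n-2$, and $\pi$ is singular.

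Now let $\chi<\infty$ and $\Lambda(s)>h$, and put $j=\lceil s\rceil$. It suffices to show that $\pi$ is carried by a set of zero $s$-dimensional Hausdorff measure. Fix a small $\eta>0$. Call $(i_0,\dots,i_k)$ typical if its probability is at least $e^{-k(h+\eta)}$ and $\alpha_l(k)\le e^{-k(\chi_l-\eta)}$ for all $l$. There are at most $e^{k(h+\eta)}$ typical words.

Almost surely, for all large $k$, the initial word of $\omega$ is typical and $\|X(S^{k+1}\omega)\|\le e^{\eta k}$. Then $X(\omega)=\Pi_{i_0}\circ\dots\circ\Pi_{i_k}(X(S^{k+1}\omega))$ lies in a $d$-dimensional box that depends only on the word and has half-sides $e^{-k(\chi_l-2\eta)}$.

Each box is covered by $O(\exp(k\sum_{l<j}(\chi_j-\chi_l)))$ cubes of side $e^{-k(\chi_j-2\eta)}$. Over all typical words, the sum of the $s$-th powers of these sides is
\[
O\big(\exp(k[h-\Lambda(s)+(2s+1)\eta])\big)\to0 .
\]
So the points covered for all large $k$ form the required set.
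\end{proof}

\section{Decoding the row sequence}\label{sec:dec}

Let $\chi<\infty$. We say that $\tA$ \emph{has loss at most $\ell$} if, for Lebesgue-almost every $\tb\in\R^m$,
\begin{equation}\label{goal}
\underline{\dim}\,\pi\ge D(h-\ell),\qquad\text{and $\pi$ has a density if }\chi<h-\ell .
\end{equation}
This is trivially true for $\ell\ge\log m$. In this section we reduce nontrivial bounds to a counting problem.

For $y\perp\theta_{i_0}$, put $y_0=y$ and
\[
z_k=\ip{\theta_{i_k}}{y_{k-1}},\qquad y_k=y_{k-1}-z_k\theta_{i_k}=Z_ky,\qquad
c(y,\omega)=\sum_{k\ge1}z_ke_{i_k}\in\R^m .
\]
Then $\|y_k\|^2=\|y_{k-1}\|^2-z_k^2$. By \eqref{X} and the definition of $c$,
\begin{equation}\label{dual}
\ip{y}{X(\omega)}=\ip{c(y,\omega)}{\beta},\qquad
c(y,\omega)=\sum_{k=1}^tz_ke_{i_k}+c(y_t,S^t\omega).
\end{equation}
Thus $c$ records how a component of the iterate depends on each entry of the right-hand side. If $c$ nearly determines $\omega$, then different row sequences are separated by almost every right-hand side.

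\begin{proposition}\label{prop:dec}
Let $\chi<\infty$, let $W,M\ge1$ be integers, let $\zeta>0$, and let $\mathcal G$ be a measurable set of sequences with $\P(\mathcal G)=1-f$. Suppose that for every unit vector $y$ and every $r\in\R^m$, at most $M$ different words $(i_1,\dots,i_W)$ occur among the sequences $\omega\in\mathcal G$ that satisfy
\begin{equation}\label{match}
y\perp\theta_{i_0}\qquad\text{and}\qquad\|c(y,\omega)-r\|_\infty\le\zeta .
\end{equation}
Then $\tA$ has loss at most $\ell=W^{-1}\log(2M)+f\log m$.
\end{proposition}

The proof averages a Fourier integral over the parameters, as in Kaufman \cite{Ka}, after discarding atypical sequences, as in \cite{PS,JPS}. The decoding hypothesis replaces transversality.

\begin{proof}
Let $s\in(0,d]$ satisfy $\Lambda(s)<h-\ell$, with $s$ either a non-integer or equal to $d$. Put $j=\lceil s\rceil$ and $\phi_k=\alpha_1(k)\cdots\alpha_{j-1}(k)\,\alpha_j(k)^{s-j+1}$. Choose $\eta>0$ with
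\begin{equation}\label{eta}
\Lambda(s)-h+\ell+\eta(2+\log m)<0 .
\end{equation}

\emph{Step 1: typical sequences.} Fix an index $i$ and an integer $Q$. Let $G$ be the set of $\omega$ with $i_0=i$ such that $\sum_k\|Z_k\|\le Q$ and, for all $k,q\ge0$,
\begin{gather*}
p_{i_1}\cdots p_{i_k}\le Qe^{-k(h-\eta)},\qquad \phi_k\ge Q^{-1}e^{-k(\Lambda(s)+\eta)},\\
\#\{0\le t<q:\ S^{tW}\omega\notin\mathcal G\}\le Q+(f+\eta)q .
\end{gather*}
By \eqref{tail}, the law of large numbers, the definition of the $\chi_l$ and Birkhoff's theorem for $S^W$, these sets increase with $Q$ to almost all of $\{i_0=i\}$. They do not depend on $\beta$.

Let $\mu_\beta$ be the image of $\P|_G$ under $X-\beta_i\theta_i$. It is a compactly supported measure on $V=\theta_i^\perp$. We will show that
\begin{equation}\label{energy}
\int_V|\widehat\mu_\beta(\xi)|^2\,\|\xi\|^{s-d}\,d\xi<\infty\qquad\text{for almost every }\beta .
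\end{equation}
For $s=d$, this gives $\mu_\beta$ a density by Plancherel's theorem. For $s<d$, it says that $\mu_\beta$ has finite $s$-energy, so $\mu_\beta$ vanishes on sets of dimension less than $s$ \cite[Chapters 2 and 3]{Ma}. Letting $i$, $Q$ and $s$ run through countable sets then yields \eqref{goal}.

\emph{Step 2: averaging.} Let $\beta$ be a standard Gaussian vector. By \eqref{dual},
\[
\E_\beta|\widehat\mu_\beta(\xi)|^2=\iint_{G\times G}e^{-\|c(\xi,\omega)-c(\xi,\omega')\|^2/2}\,d\P(\omega)\,d\P(\omega').
\]
Write $e^{-u^2/2}=\int_u^\infty te^{-t^2/2}dt$ and rescale $\xi$, using the linearity of $c$ in $\xi$. The expectation of the integral in \eqref{energy} becomes a finite multiple of
\[
J=\int_V\|\xi\|^{s-d}\,(\P\otimes\P)\big\{(\omega,\omega')\in G^2:\ \|c(\xi,\omega)-c(\xi,\omega')\|\le1\big\}\,d\xi .
\]
For $\omega\in G$, let $T(\xi,\omega)$ be the least $q\ge0$ with $\|Z_{qW}\xi\|\le1/\zeta$. It is finite. By symmetry, at the cost of a factor $2$, we may restrict $J$ to pairs with $T(\xi,\omega')\ge T(\xi,\omega)$.

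\emph{Step 3: counting.} Fix $\xi\in V$, $q\ge0$ and $c_*\in\R^m$. Consider the sequences $\omega'\in G$ with $T(\xi,\omega')\ge q$ and $\|c(\xi,\omega')-c_*\|\le1$. We count their words $(i_1',\dots,i_{qW}')$ one block at a time.

Let $t<q$. The first $tW$ letters determine $y_{tW}$, which has norm greater than $1/\zeta$. They also determine
\[
y=\frac{y_{tW}}{\|y_{tW}\|},\qquad r=\frac{c_*-\sum_{k\le tW}z_ke_{i'_k}}{\|y_{tW}\|}.
\]
By \eqref{dual}, the sequence $S^{tW}\omega'$ satisfies \eqref{match} with these $y$ and $r$. So there are at most $M$ choices for the next block if $S^{tW}\omega'\in\mathcal G$, and at most $m^W$ otherwise. There are at most $2^q$ ways to specify which blocks are of the second kind. The number of words is therefore at most $(2M)^qm^{W(Q+(f+\eta)q)}$.

Each of these words has probability at most $Qe^{-qW(h-\eta)}$. Hence the sequences $\omega'$ under consideration have total probability at most
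\begin{equation}\label{count}
Qm^{WQ}\exp\big(qW[\ell-h+\eta(1+\log m)]\big).
\end{equation}

\emph{Step 4: integrating.} Fix $\omega\in G$ and put $k=qW$. In the singular coordinates of $Z_k$ on $V$, the set $\{\xi:T(\xi,\omega)=q\}$ lies in the box $|\xi_l|\le1/(\zeta\alpha_l(k))$.

If $j<d$, integrate $\|\xi\|^{s-d}$ over $(\xi_{j+1},\dots,\xi_d)\in\R^{d-j}$. The integral converges because $s<j$, and it is $O(|\xi_j|^{s-j})$. If $j=d$, the integrand already satisfies this bound. Integrating over the remaining coordinates gives
\[
\int_{\{T(\xi,\omega)=q\}}\|\xi\|^{s-d}\,d\xi=O(1/\phi_k)=O\big(e^{qW(\Lambda(s)+\eta)}\big),
\]
uniformly in $\omega\in G$ and $q$. Multiply by \eqref{count}, applied with $c_*=c(\xi,\omega)$, and sum over $q$. The sum converges by \eqref{eta}. Thus $J<\infty$, which proves \eqref{energy}.
\end{proof}

\section{Bounding the loss}\label{sec:loss}

Both decoders below rest on one observation. Suppose that $y$ is a unit vector, that \eqref{match} holds, and that
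\begin{equation}\label{short}
\sum_{k\ge L}\|Z_k\|\le\zeta .
\end{equation}
Then $\sum_{k>L}|z_k|\le\zeta$, and consequently
\begin{equation}\label{read}
\begin{aligned}
|r_i|&\le2\zeta&&\text{if }i\notin\{i_1,\dots,i_L\},\\
|r_{i_k}-z_k|&\le2\zeta&&\text{if $1\le k\le L$ and $i_k$ occurs only once in }i_1,\dots,i_L .
\end{aligned}
\end{equation}
The large entries of $r$ therefore reveal which rows occur early in $\omega$.

\subsection{With a fixed matrix}

We first make no attempt to recover the order of these rows.

\begin{theorem}\label{thm:fixed}
Let $\chi<\infty$ and $0<\tau\le1$. Suppose that the rows are \emph{spread}: for every unit vector $y$, at most $N$ indices satisfy $|\ip{\theta_i}{y}|\le\tau$. Then $\tA$ has loss at most
\begin{equation}\label{ell0}
\ell_0=\log(2N+2L)+L\|p\|^2\log m,\qquad L=\big\lceil2\tR\log(16\sqrt n\,\tR m/\tau)\big\rceil .
\end{equation}
\end{theorem}

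\begin{proof}
Let $\zeta=\tau/4$, and let $\mathcal G$ consist of the sequences that satisfy \eqref{short} and $i_1\notin\{i_2,\dots,i_L\}$. By \eqref{tail} and Markov's inequality,
\[
f\le1/m+(L-1)\|p\|^2\le L\|p\|^2 .
\]
Suppose that some $\omega\in\mathcal G$ satisfies \eqref{match}. By \eqref{read}, the set $\{i:|r_i|>2\zeta\}$ has at most $L$ elements, and it contains $i_1$ unless $|\ip{\theta_{i_1}}{y}|\le4\zeta=\tau$. This leaves at most $N+L$ possibilities for $i_1$. Apply Proposition~\ref{prop:dec} with $W=1$ and $M=N+L$.
\end{proof}

\subsection{With a noisy matrix}

Noise in the matrix allows us to recover the order as well. This removes the logarithm in \eqref{ell0} and makes the loss tend to zero for tall systems.

\begin{theorem}\label{thm:main}
Let $A\in\R^{m\times n}$ be arbitrary, and let $E$ have independent $N(0,\delta^2)$ entries with $\delta>0$. Put
\[
K=9\big(n+\|A\|_F\|\tA\|_F/\delta^2\big),\qquad\Gamma=\log(Km\tR),
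\]
and let $\ell=\min\{\ell_1,\ell_2\}$, where
\begin{equation}\label{ell}
\ell_1=\log(C\tR\Gamma)+C\tR\Gamma\|p\|^2\log m,\qquad
\ell_2=C\big(n\tR\Gamma\|p\|\big)^{2/3}\log m .
\end{equation}
With probability at least $1-3/m$ over $E$, the following hold for almost every $\tb$.
\begin{enumerate}
\item[(a)] The law $\pi$ has a density if $\chi<h-\ell$, and it is singular if $\chi>h$.
\item[(b)] $D(h)-2\tR\ell\le\underline{\dim}\,\pi\le\overline{\dim}\,\pi\le D(h)$.
\end{enumerate}
\end{theorem}

In particular, for such $E$ the conclusions hold almost surely if the noise $\epsilon$ is independent of $E$ and has a density.

For the proof we condition on the row lengths $\|\ta_i\|$. This fixes $p$ and $K$, and it leaves the directions $\theta_i$ independent.

\begin{lemma}\label{lem:small}
Conditionally on the row lengths, $\P(|\ip{\theta_i}{y}|\le t)\le Kt$ for every $i$, every unit vector $y$ and every $t>0$.
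\end{lemma}

\begin{proof}
Let $a_i^\top$ be the $i$-th row of $A$. Write $\theta_i=y\sin\varphi+w\cos\varphi$, where $w\perp y$ is a unit vector. Given $w$, the density $g$ of $\varphi\in(-\pi/2,\pi/2)$ is proportional to
\[
\cos^{n-2}\varphi\;\exp\big(\|\ta_i\|\,\ip{a_i}{y\sin\varphi+w\cos\varphi}/\delta^2\big).
\]
On $[-\pi/4,\pi/4]$ we have $|(\log g)'|\le K/9$. Every point $\varphi$ of this interval is an endpoint of a subinterval of length $9/K\le1/2$, on which $g\ge g(\varphi)/e$. Hence $g(\varphi)\le eK/9$. For $t\le1/\sqrt2$, the probability is thus at most $(eK/9)\cdot2\arcsin t\le Kt$. For larger $t$, we have $Kt>1$.
\end{proof}

Fix integers $1\le W\le L\le m$, and put
\[
\kappa=(Km^5)^{-W},\qquad\zeta=\kappa^{12}.
\]
Given a word $(i_0,\dots,i_L)$ and a unit vector $y\perp\theta_{i_0}$, we single out the positions at which decoding might fail.
\begin{itemize}
\item A position $1\le k\le W$ is \emph{faint} if $|z_k|\le\kappa^4$.
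\item A position $l\le L$ is \emph{ambiguous} if $|\ip{\theta_{i_l}}{y_{l-1}-y_{k-1}}|\le4\zeta$ for some position $1\le k\le W$, with $k<l$, that is not faint.
\end{itemize}
The word is \emph{regular} if, for \emph{every} unit vector $y\perp\theta_{i_0}$, at most $14n$ positions are faint or ambiguous. We need this uniformity because the set $\mathcal G$ may not depend on $y$.

\begin{lemma}\label{lem:reg}
Conditionally on the row lengths, a fixed word of distinct indices is regular with probability at least $1-2/m^4$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:small}, with probability at least $1-W/m^5$ we have $|\ip{\theta_{i_{l-1}}}{\theta_{i_l}}|\ge1/(Km^5)$ for all $l\le W$. In that case \eqref{jac} gives
\begin{equation}\label{lower}
\|y_k\|\ge\kappa\qquad\text{for all $k\le W$ and all unit vectors }y\perp\theta_{i_0}.
\end{equation}

Given $\theta_{i_0}$, choose a $\zeta$-net of the unit sphere of $\theta_{i_0}^\perp$ with at most $(3/\zeta)^n\le\kappa^{-13n}$ points. Let $y'$ be a net point, with trajectory $y'_k$. Call a position $l\le L$ \emph{suspicious} for $y'$ if
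\[
|\ip{\theta_{i_l}}{v}|<\kappa^2\|v\|\quad\text{for some }v\in\{y'_{l-1}\}\cup\{y'_{l-1}-y'_{k-1}:1\le k<l\}.
\]
There are at most $L$ such vectors $v$, and they are determined by $\theta_{i_0},\dots,\theta_{i_{l-1}}$. Given these directions, $l$ is therefore suspicious with probability at most $LK\kappa^2$. Since $L^2K\kappa\le1$, the probability of $14n$ or more suspicious positions is at most $(L^2K\kappa^2)^{14n}\le\kappa^{14n}$. By a union bound, with probability at least $1-\kappa^n$ every net point has fewer than $14n$ suspicious positions.

Suppose that both events occur. Given $y$, choose a net point $y'$ within $\zeta$ of it, so that $\|y_k-y'_k\|\le\zeta$ for all $k$. We claim that every faint or ambiguous position for $y$ is suspicious for $y'$. Note that $\kappa<1/5$.

If $k$ is faint, then \eqref{lower} gives
\[
|\ip{\theta_{i_k}}{y'_{k-1}}|\le2\kappa^4<\kappa^2\|y'_{k-1}\|.
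\]
If $l$ is ambiguous because of the position $k$, then $\|y_{l-1}\|\le\|y_k\|$, so
\[
\|y_{l-1}-y_{k-1}\|\ge\|y_{k-1}\|-\|y_k\|\ge z_k^2/2>\kappa^8/2 .
\]
Thus $v=y'_{l-1}-y'_{k-1}$ satisfies $\|v\|\ge\kappa^8/4$ and $|\ip{\theta_{i_l}}{v}|\le6\kappa^{12}<\kappa^2\|v\|$. This proves the claim, so the word is regular. The probability of failure is at most $W/m^5+\kappa^n\le2/m^4$.
\end{proof}

\begin{lemma}\label{lem:code}
Let $\mathcal G$ be the set of sequences that satisfy \eqref{short} and whose word $(i_0,\dots,i_L)$ is regular and has distinct indices. Then the hypothesis of Proposition~\ref{prop:dec} holds with $M=m^{42n}$.
\end{lemma}

\begin{proof}
Let $\omega\in\mathcal G$ satisfy \eqref{match}. Let $\mathcal A$ be the set of pairs $(l,i_l)$ with $l$ faint or ambiguous. There are at most $(Lm+1)^{14n}\le m^{42n}$ possibilities for $\mathcal A$. It suffices to show that $y$, $r$ and $\mathcal A$ determine $i_1,\dots,i_W$.

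Suppose that $i_1,\dots,i_{k-1}$, and hence $y_{k-1}$, are known for some $k\le W$. If position $k$ is listed in $\mathcal A$, we read off $i_k$. Otherwise, we claim that $i_k$ is the only index $i$ that is not among $i_1,\dots,i_{k-1}$, is not listed in $\mathcal A$, and satisfies
\[
|r_i|>2\zeta,\qquad|r_i-\ip{\theta_i}{y_{k-1}}|\le2\zeta .
\]
The index $i_k$ has these properties by \eqref{read}, because the indices are distinct and $|z_k|>\kappa^4>4\zeta$. By \eqref{read}, any other such index equals $i_l$ for some $k<l\le L$, and
\[
|\ip{\theta_{i_l}}{y_{l-1}-y_{k-1}}|\le|z_l-r_{i_l}|+|r_{i_l}-\ip{\theta_{i_l}}{y_{k-1}}|\le4\zeta .
\]
Then $l$ is ambiguous, so $i_l$ is listed in $\mathcal A$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost surely $\tA$ has full column rank and $\chi<\infty$. By Theorem~\ref{thm:upper} and the Lipschitz bound on $D$, it suffices to show that $\tA$ has loss at most $\ell_1$ and loss at most $\ell_2$. We continue to condition on the row lengths.

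\emph{The bound $\ell_1$.} Let $\tau=1/(12K^2m^3)$. If some unit vector $y$ satisfies $|\ip{\theta_i}{y}|\le\tau$ for $2n$ indices, then a point of a fixed $\tau$-net of the sphere does so with $2\tau$ in place of $\tau$. By Lemma~\ref{lem:small}, this has probability at most
\[
(3/\tau)^n\,m^{2n}(2K\tau)^{2n}=m^{-n}\le1/m .
\]
Outside this event, Theorem~\ref{thm:fixed} applies with $N=2n\le2\tR$ and $L\le C\tR\Gamma$. It gives the bound $\ell_1$.

\emph{The bound $\ell_2$.} For $1\le W\le L\le m$, let $q(W,L)$ be the probability, given the matrix, that the random word $(i_0,\dots,i_L)$ has distinct indices and is not regular. The law of the word depends only on the row lengths, so Lemma~\ref{lem:reg} gives $\E\,q(W,L)\le2/m^4$. By Markov's inequality and a union bound, with probability at least $1-2/m$,
\begin{equation}\label{allWL}
q(W,L)\le1/m\qquad\text{for all }1\le W\le L\le m .
\end{equation}

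Fix a matrix that satisfies \eqref{allWL}, and put $\lambda=(n\tR\Gamma\|p\|)^{2/3}$. We may assume that $\lambda\le262^{-2}$, since otherwise $\ell_2\ge\log m$ for a suitable $C$. Choose
\[
W=\lceil n/\lambda\rceil\le2n/\lambda,\qquad L=\lceil26\tR\log(1/\kappa)\rceil\le131\,\tR W\Gamma .
\]
Then $L\|p\|\le262\sqrt\lambda\le1$. So $W\le L\le m$ and $\tR\le m$.

We now bound $f$ for the set $\mathcal G$ of Lemma~\ref{lem:code}. By \eqref{tail}, condition \eqref{short} fails with probability at most $4\sqrt n\,\tR\kappa\le1/m$. A repetition among $i_0,\dots,i_L$ has probability at most $L^2\|p\|^2$. Together with \eqref{allWL}, this gives
\[
f\le L^2\|p\|^2+2/m\le3L^2\|p\|^2\le C\lambda .
\]
By Lemma~\ref{lem:code} and Proposition~\ref{prop:dec}, the loss is at most
\[
\frac{43n\log m}{W}+f\log m\le C\lambda\log m .\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} leaves the window $h-\ell\le\chi\le h$ undecided. For rows of comparable length, its width tends to zero once $m$ exceeds $(n\tR)^2$ by suitable logarithmic factors. We do not prove that $\chi=h$ is the exact threshold for fixed $m$, and our lower bounds are vacuous when $m$ is comparable to $n$.
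\end{remark}

\section{Examples}\label{sec:ex}

We close with two families for which $h$ and $\chi$ can be evaluated.

\medskip\noindent(\emph{i}) \textbf{Gaussian matrices.} Here the bound $\ell_1$ is the useful one.

\begin{corollary}
Let $\tA$ have independent standard normal entries, and let $m\ge C_0n^{3/2}\log n$ for a sufficiently large absolute constant $C_0$. With probability at least $1-C/m$, the law $\pi$ has a density for almost every $\tb$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $A=0$ and $\delta=1$, so that $K=9n$. Each estimate below fails with probability $O(1/m)$.

Chebyshev's inequality gives $\|\tA\|_F^2\le2mn$ and $\|p\|^2\le C/m$. Hence $h\ge-\log\|p\|^2\ge\log m-C$. The bound $\P(\widetilde\sigma_{\min}<\sqrt m-\sqrt n-t)\le e^{-t^2/2}$ of \cite{DS} gives $\tR\le8n$.

The directions are uniform and independent of the lengths. The variables $\log(\sqrt n\,|\ip{\theta_i}{\theta_j}|)$, $i<j$, are pairwise independent by rotation invariance, and their second moments are bounded by an absolute constant. Chebyshev's inequality gives $\chi\le\frac12\log n+C$. Therefore
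\[
h-\chi-\ell_1\ge\log\frac{m}{n^{3/2}\log m}-C-C\,\frac{n\log^2m}{m},
\]
and this is positive when $C_0$ is large.
\end{proof}

\noindent(\emph{ii}) \textbf{Repeated measurements.} A single orthogonal pair of rows makes $\pi$ singular, and such pairs are common in sparse matrices. The bound $\ell_2$ shows how much noise is needed to produce a density.

Fix a matrix $B$ of full column rank with unit rows $u_1,\dots,u_{m_0}$. Suppose that a fraction $\nu>0$ of the $m_0^2$ ordered pairs of rows are orthogonal. Put
\[
\chi_B=-\frac1{m_0^2}\sum_{\ip{u_i}{u_j}\ne0}\log|\ip{u_i}{u_j}|,\qquad
\delta_c=e^{\gamma/2}\Big(\frac{e^{\chi_B}}{m}\Big)^{1/\nu}.
\]

\begin{corollary}
Let $A$ consist of $m/m_0$ copies of $B$, and let $E$ have independent $N(0,\delta^2)$ entries, where $\delta=t\delta_c$ and $t>0$ is fixed. With probability tending to one as $m\to\infty$, the following holds. If $t<1$, then $\pi$ is singular for every $\tb$. If $t>1$, then $\pi$ has a density for almost every $\tb$.
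\end{corollary}

\begin{proof}
Constants in this proof may depend on $B$ and $t$. Write $\ta_i=a_i+\delta g_i$, and note that $\delta=O(1/m)$. With probability tending to one, $\|g_i\|\le\log m$ for all $i$. Then $\|\ta_i\|$ and $mp_i$ both equal $1+O(\delta\log m)$. It follows that
\[
h=\log m+o(1),\qquad\tR=O(1),\qquad\Gamma=O(\log m),\qquad\ell_2\to0 .
\]

All terms of $\chi$ are nonnegative, so replacing $p_ip_j$ by $m^{-2}$ changes $\chi$ by a factor $1+O(\delta\log m)$. The pairs with $\ip{a_i}{a_j}\ne0$ then contribute $\chi_B+o(1)$. For an orthogonal pair,
\[
U_{ij}:=\ip{\ta_i}{\ta_j}/\delta=\ip{a_i}{g_j}+\ip{a_j}{g_i}+\delta\ip{g_i}{g_j}
\]
converges in law to $N(0,2)$.

Given $g_i$, the variable $U_{ij}$ is normal with standard deviation $\|\ta_i\|$. So $\P(|U_{ij}|\le u)\le u\,\E\|\ta_i\|^{-1}=O(u)$, where we use $n\ge2$. Since also $\E U_{ij}^2=O(1)$, the variables $\log|U_{ij}|$ are bounded in $L^2$. Their means therefore tend to $\E\log|N(0,2)|=-\gamma/2$. Disjoint pairs are independent, so their average has variance $O(1/m)$. Hence, in probability,
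\[
\chi=\chi_B+\nu\big(\log(1/\delta)+\gamma/2\big)+o(1)=h-\nu\log t+o(1).
\]
Theorems~\ref{thm:upper} and~\ref{thm:main} complete the proof.
\end{proof}

For $B=I_n$ we have $\chi_B=0$ and $\nu=1-1/n$, which gives $\delta_c=e^{\gamma/2}m^{-n/(n-1)}$.

\begin{thebibliography}{99}\small
\bibitem{B1} E.~H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma. A note on the randomized Kaczmarz algorithm for solving doubly noisy linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 45, 2024.
\bibitem{B2} E.~H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma. Where have all the Kaczmarz iterates gone? arXiv:2510.08563, 2025.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland, 2001.
\bibitem{DF} P. Diaconis and D. Freedman. Iterated random functions. \emph{SIAM Rev.}, 41, 1999.
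\bibitem{El} J.~H. Elton. An ergodic theorem for iterated maps. \emph{Ergodic Theory Dynam. Systems}, 7, 1987.
\bibitem{F} K.~J. Falconer. The Hausdorff dimension of self-affine fractals. \emph{Math. Proc. Cambridge Philos. Soc.}, 103, 1988.
\bibitem{Fe} D.-J. Feng. Dimension of invariant measures for affine iterated function systems. \emph{Duke Math. J.}, 172, 2023.
\bibitem{FK} H. Furstenberg and H. Kesten. Products of random matrices. \emph{Ann. Math. Statist.}, 31, 1960.
\bibitem{HLS} N. Hermer, D.~R. Luke, and A. Sturm. Nonexpansive Markov operators and random function iterations for stochastic fixed point problems. arXiv:2205.15897, 2022.
\bibitem{Ho} M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.}, 180, 2014.
\bibitem{HR} M. Hochman and A. Rapaport. Hausdorff dimension of planar self-affine sets and measures with overlaps. \emph{J. Eur. Math. Soc.}, 24, 2022.
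\bibitem{JPS} T. Jordan, M. Pollicott, and K. Simon. Hausdorff dimension for randomly perturbed self affine attractors. \emph{Comm. Math. Phys.}, 270, 2007.
\bibitem{K} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35, 1937.
\bibitem{Ka} R. Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15, 1968.
\bibitem{Ma} P. Mattila. \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge University Press, 2015.
\bibitem{N} D. Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50, 2010.
\bibitem{OA} OpenAI. The entropy-rate dimension formula for self-similar measures on the line. Preprint, github.com/openai/math, 2026.
\bibitem{PS} Y. Peres and B. Solomyak. Self-similar measures and intersections of Cantor sets. \emph{Trans. Amer. Math. Soc.}, 350, 1998.
\bibitem{Ra} A. Rapaport. On self-affine measures associated to strongly irreducible and proximal systems. \emph{Adv. Math.}, 449, 2024.
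\bibitem{So} B. Solomyak. Measure and dimension for some fractal families. \emph{Math. Proc. Cambridge Philos. Soc.}, 124, 1998.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
\bibitem{WAL} C. Wang, A. Agaskar, and Y.~M. Lu. Randomized Kaczmarz algorithm for inconsistent linear systems: an exact MSE analysis. arXiv:1502.00190, 2015.
\bibitem{ZF} A. Zouzias and N.~M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.}, 34, 2013.
\end{thebibliography}

\end{document}
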